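# What Can Be Crowdsourced without Ground Truth? Checkable Tasks and the Power of a Single Peer

Claude

*Autonomous unpublished manuscript*

**Abstract:** A center wants to solve a statistical task on a finite answer space, and its only data are the reports of paid agents who are free to make them up. We assume anonymous, risk-neutral, non-colluding agents with a common prior. The center knows a bound on their costs, but neither their prior nor their other sources of information.

We show that the tasks it can solve efficiently are those whose solutions *could* be checked against honest samples. The number of agents and the stakes it needs, measured in root mean square, are polynomially related to the sample size of such a check, whatever the size of the answer space. Our mechanism draws no samples of its own. It always has an accurate equilibrium, and all its equilibria are accurate if any positive share of the agents is truthful.

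For mechanisms that publish past reports, we also characterize, up to a constant factor, how many peer reports a payment must depend on. On families of distributions with bounded density, a single peer has the power of the statistical query model, up to polynomial factors.

## 1 Introduction

"Trust, but verify," advises the proverb. A center that buys sensor readings, product reviews or training examples from a crowd can usually do neither. A real observation costs effort, a plausible imitation is nearly free, and there is nothing to compare a report with except other reports.

Faltings, Jurca and Radanovic [7] based the Peer Truth Serum on the idea that individual reports may be false as long as the center reaches the right conclusion. They considered one task, learning a histogram. They also considered one class of mechanisms, *peer consistency*, in which past results are public and each report is scored against a single peer. They then mapped the assumptions on beliefs under which this task is feasible.

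We ask which *tasks* are feasible when the agents' common prior and sources of information are unrestricted. The question matters most when reports are texts, images or measurement vectors. Then no two honest reports coincide, and the histogram is out of reach.

Consider three tasks, each solvable from a constant number of honest observations:

1. Estimate the mean of a bounded quantity.
2. Identify a line in a large finite plane from random points on it.
3. Produce one element of a large unknown set from random elements of it.

With strategic agents, these tasks separate. The first can be solved with one peer per payment. The second can be solved at constant cost with eleven peers, but with one peer the cost grows polynomially with the plane. For the third, the cost of every mechanism grows polynomially with the answer space. This paper gives general criteria that explain the three cases.

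## 2 Related Work

Peer prediction [18] and the Bayesian truth serum [19] aim at truthful reporting. The characterizations of Frongillo and Witkowski [11] and of Zheng, Yu and Chen [25] describe which beliefs permit it. Aznag et al. [1] study how many pairs of reports are needed to estimate a mutual information without bias. Cheap alternative signals [12] and signals richer than the reports [10] undermine the standard mechanisms. Our setting allows both.

Accuracy of the aggregate is the goal of helpful reporting [14, 7, 20] and of the surveys of Lambert and Shoham [16], which compare a report with groups of other reports. These works concern the distribution of opinions. Cai, Daskalakis and Papadimitriou [3] treat estimation when agents choose their precision according to a known effort model.

Our construction borrows several ideas:

- Rewarding one agreement while penalizing another appears in [5, 7].
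- Schoenebeck and Yu [22] learn a scoring function from reports.
- De Alfaro et al. [6] pass incentives down a hierarchy from a trusted supervisor.
- Strulovici [24] disciplines each investigator by an unbounded sequence of later ones, and Srinivasan, Karger and Chen [23] stop such a sequence at random.
- Rahman [21] tests monitors with trick questions, and Milionis et al. [17] use a small probability of honesty to select equilibria.

Our notion of a checkable task is a relative of proofs for distribution testing [4] and of PAC verification [13], in which the verifier does have honest samples. Statistical queries are due to Kearns [15]. The use of a reference distribution with multiplicative updates follows Feldman [8], and the bounded-density reduction from several samples to one follows [2, 9]. We know of no earlier characterization of the tasks that peer mechanisms can solve.

## 3 Contributions

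All results are for the Bayesian setting of Section 4. Resources are measured by the *size* of a mechanism, which counts both agents and stakes.

The first contribution is a characterization for arbitrary mechanisms (Theorem 1). A task that can be solved and checked with $n$ honest samples and error $\delta$ can be crowdsourced with error $3\delta$, using $O(n)$ agents in expectation and size $O(n^3/\delta^2)$. Conversely, every mechanism yields a check whose sample size is polynomial in the size of the mechanism and in $1/\delta$. Thus estimation in a metric, testing and bounded-loss risk minimization can be crowdsourced with polynomial overhead, while producing examples in general cannot.

The second is a characterization for peer consistency mechanisms with $k$ reference reports (Theorem 2). They require that a misleading model can be refuted by a bet on $k+1$ observations. If it can, then $4k+1$ references suffice, with size polynomial in the parameters and in the logarithm of the number of values.

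The third concerns the single reference report used in [7] (Theorem 3). For families with bounded density, it is polynomially equivalent to statistical queries.

Without any audit or truthful agent, the positive results give one accurate equilibrium, and uninformative equilibria may coexist with it. An arbitrarily small audit probability makes all equilibria accurate, with the same bound on size. The negative results apply even to the best equilibrium of mechanisms that audit.

## 4 Setting

### 4.1 Tasks

Observations take values in a finite set $X$ with $N\ge2$ elements. Let $\Delta(X)$ be the set of all distributions on $X$.

**Definition 1.** A *task* consists of a family $\mathcal Q\subseteq\Delta(X)$, a finite set $W$ of solutions and, for each $Q\in\mathcal Q$, a subset of $W$ whose elements are *correct* for $Q$.

We write $\langle f,P\rangle=\sum_x f(x)P[x]$. A distribution in the argument of a function denotes an expectation over independent samples. For example, $T(P^n,Q^n)$ is the mean of $T$ on $n$ samples from $P$ and $n$ samples from $Q$.

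Throughout, $0<\delta\le1/2$, all lotteries are discrete, and the constants in $O(\cdot)$ are absolute.

### 4.2 Mechanisms

The center recruits agents one at a time. Using its coins and the reports so far, it shows the next agent a *view* $v$ from a countable set. The view contains everything she is told, including a finite set of allowed reports and a *stake* $B(v)\ge0$.

At some point the center stops and outputs a solution. It may then *audit*, by drawing observations from the true distribution $Q$. Finally it pays each agent an amount in $[0,B(v)]$, which may depend on everything it has seen. Audits therefore affect only payments. A mechanism is *minimal* if every report is one element of $X$.

Let $c>0$ be the known bound on the agents' costs.

**Definition 2.** The *load* $D$ of a run is the number of agents, plus the number of audit observations, plus the sum of all stakes divided by $c$. A mechanism has *size* $S\ge1$ if $\mathbb E[D^2]\le S^2$, whatever $Q$ is and whatever the agents do.

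We use the second moment because the mean would hide an enormous audit that is run with tiny probability.

### 4.3 Peer consistency mechanisms

**Definition 3.** A *peer consistency mechanism with $k\ge1$ references* runs in stages.

- Every view includes the *history*, which consists of the reports and the center's coins from all earlier stages.
- Within a stage, the center uses only the history and fresh coins to choose the number of agents, their views and their payment functions.
- In the same way it assigns each agent at most $k$ *references*, which are reports of other agents in that stage or audit observations.
- Her payment function takes her own report and her references as arguments.

The mechanisms of [7], run for finitely many rounds and shifted to nonnegative payments, have this form with $k=1$. Our definition also lets agents in one stage receive different views.

### 4.4 Agent Beliefs

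**Definition 4.** An *environment* has a finite set of states with a common prior, and a finite set of *sources*. Each state determines a true distribution $Q\in\mathcal Q$ and, for each source, a distribution on a finite set of signals. One source, *measuring*, has signal distribution $Q$.

An agent sees her view, privately chooses a source, receives its signal and reports. Given the state, signals are drawn independently. She bears a cost in $[0,c]$ that may depend on the state, her view, her source, her signal and her report.

The agents know the environment, and the center does not. A source can be a guess, a cheap sensor or a generative model. It can also be a compound procedure, such as consulting private information and measuring only when in doubt. The model thus includes agents with different knowledge, costs and preferences over reports.

We assume neither self-predicting updates nor informed priors. Unlike [7], we do require that beliefs derive from one Bayesian model.

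### 4.5 Solution concepts

A *plan* is a source together with a map from signals to reports. A *strategy* $\sigma$ assigns a lottery over plans to each view. Agents are anonymous, so those with the same view draw independently from the same lottery. They are risk-neutral, participate once and do not collude.

Let $v_i$ be the view of the $i$-th agent, and let
$$U_v(p)=\sum_i\mathbb E\big[\mathbf 1\{v_i=v\}\,(\text{payment}_i-\text{cost}_i)\big].$$
In the $i$-th term, agent $i$ uses plan $p$ at view $v$ and everyone else follows $\sigma$. The strategy is an *equilibrium* if, at each view $v$, it uses only plans that maximize $U_v$.

**Definition 5.** A mechanism *solves* a task with error $\delta$ if, in every environment, it has an equilibrium in which the solution is wrong with probability at most $\delta$. It *fully solves* the task if, in addition, every equilibrium has this property. The probability includes the draw of the state.

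Our negative results assume only that a task is solved. Our positive results establish the following stronger property.

**Definition 6.** A task is *crowdsourceable* with size $S$, error $\delta$ and $k$ references if there are minimal peer consistency mechanisms with these parameters of both of the following kinds:

1. one that never audits and solves the task;
2. for every $p>0$, one that audits with probability at most $p$ and fully solves the task.

## 5 Properties of tasks

The properties in this section are purely statistical and make no mention of incentives.

### 5.1 Checkable

**Definition 7.** A task is *$(n,\delta)$-checkable* if there are a randomized solver $A:X^n\to W$ and a test $T:X^n\times X^n\to[0,1]$ such that, for all $Q\in\mathcal Q$ and all $P\in\Delta(X)$,
$$T(Q^n,Q^n)\le\delta,\qquad \operatorname{err}_A(P,Q)\le\delta+T(P^n,Q^n).$$
Here $\operatorname{err}_A(P,Q)$ is the probability that $A$, given $n$ samples from $P$, outputs a solution that is wrong for $Q$.

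We read $T$ as a probability of rejection. A checker who has honest samples accepts honest data and rejects data that mislead the solver. It need not detect harmless forgeries.

### 5.2 Refutable

**Definition 8.** For $\lambda\ge1$, a task is *$(m,\lambda,\delta)$-refutable* if for every model $R\in\Delta(X)$ there are a random solution $w_R$ and a function $T_R:X^m\to[0,1]$ such that, for all $Q\in\mathcal Q$,
$$\Pr[w_R\text{ is wrong for }Q]\le\delta+\lambda\big(T_R(Q^m)-T_R(R^m)\big).$$

Thus a bet on $m$ observations, priced fairly under $R$, is profitable whenever acting on $R$ is likely to be a mistake. The number $m$ can be far smaller than the sample size needed to solve the task.

### 5.3 Solvable by statistical queries

**Definition 9.** A *statistical query algorithm* with tolerance $\alpha\in(0,1]$ asks at most $q$ queries $\varphi:X\to[0,1]$. Each reply is a number within $\alpha$ of $\langle\varphi,Q\rangle$. Each query, and the final solution, is drawn from a lottery that depends on the earlier queries and replies. The algorithm has error $\delta$ if its solution is wrong with probability at most $\delta$, for every $Q\in\mathcal Q$ and every rule for choosing such replies.

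## 6 Peer Truth Serum with appeals

The quadratic Peer Truth Serum of [7] pays $2\cdot\mathbf 1\{r=rr\}-2R[r]$ for a report $r$ and a reference report $rr$. If $rr$ has distribution $Z$, the expected payment is
$$2\sum_g g(r)\,\langle g,Z-R\rangle,$$
where $g$ ranges over the indicators of single values. On a large answer space these indicators carry almost no signal. We replace them by a few functions, estimated from the reports, that measure how one sample affects the center's computation.

Fix a statistic $\varphi:X^a\times X^b\to[0,1]$ with $a\ge0$ and $b\ge1$.

**Definition 10.** The *Peer Truth Serum with appeals* has an accuracy $\varepsilon\in(0,1]$, a round size $M\ge2(a+b)$ and a depth $L\in\{1,2,\dots,\infty\}$. It consists of one stage.

1. Round 1 is always held. After each round $t\le L$, a fair coin decides whether round $t+1$, the *appeal*, is held.
2. A round $t\le L$ has $M$ new agents. Each is told $t$, sees no reports from this stage, and reports a value in $X$. Round $L+1$ consists of $M$ audit observations, treated as reports.
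3. A *score of index $s$* is the random function
$$\hat g(x)=\varphi(z_1,\dots,z_a;\ u_1,\dots,u_{j-1},\,x,\,u'_1,\dots,u'_{b-j}).$$
Here $j$ is uniform in $\{1,\dots,b\}$, the $z$'s are reports from round 1, the $u$'s are from round $s+1$, and the $u'$'s are from round $s$.
4. An agent in round $t$ is paid nothing if there is no appeal. Otherwise the center draws $s\in\{1,\dots,t\}$ and $\xi\in\{-1,1\}$ uniformly, and forms two independent scores $\hat g,\hat g'$ of index $s$. It takes $rr$ from round $t+1$ if $\xi=1$, and from round $t$ otherwise. For the report $r$, she receives
$$\frac{B_t}{2}\big(1+\xi\,\hat g(r)\,\hat g'(rr)\big),\qquad\text{with stake } B_t=\frac{200\,c\,b^2t^5}{\varepsilon^2}.$$

The reports that enter one payment, including her own, are taken from distinct positions, chosen without looking at their values.

Given the state, the reports of round $t$ are independent with a common distribution $P_t$. For finite $L$ we have $P_{L+1}=Q$. Put
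$$F(Z)=\varphi(P_1^a;Z^b).$$
The next result says that the statistic cannot tell first-round reports from honest observations.

**Proposition 1.** *The mechanism uses $2(a+b)-1$ references, recruits at most $2M$ agents in expectation, has size $O(Mb^2/\varepsilon^2)$ and audits with probability $2^{-L}$. In every environment it has an equilibrium in which*
$$\mathbb E\,|F(P_1)-F(Q)|\le\varepsilon. \tag{1}$$
*If $L$ is finite, (1) holds in every equilibrium.*

**Proof:** Each score uses $a+b-1$ reports, which gives the number of references. The number $t^*$ of rounds is at most a geometric variable of mean 2, and $D\le201Mb^2(t^*)^6/\varepsilon^2$. This gives the bounds on agents and size.

Suppose first that $L$ is finite. There are finitely many views and plans, and each $U_v(p)$ is a polynomial in the strategy, so an equilibrium exists by Kakutani's theorem. Fix any equilibrium.

Let $g_s(x)$ be the mean of a score of index $s$ at $x$, given the state. Replace the last $b$ arguments of $\varphi$, one at a time, from samples of $P_s$ to samples of $P_{s+1}$. The differences telescope to
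$$F(P_{s+1})-F(P_s)=b\,\langle g_s,P_{s+1}-P_s\rangle. \tag{2}$$
In each state, define a positive semidefinite form and its seminorm by
$$[Y,Z]_t=\sum_{s\le t}\langle g_s,Y\rangle\langle g_s,Z\rangle,\qquad \|Y\|_t^2=[Y,Y]_t.$$
These seminorms are nondecreasing in $t$.

The reports that enter a payment are independent given the state. Hence an agent in round $t$ who reports $r$ has conditional expected payment
$$\frac{B_t}{4}+\frac{B_t}{8t}\sum_{s\le t}g_s(r)\,\langle g_s,P_{t+1}-P_t\rangle .$$
In equilibrium her report has distribution $P_t$. By measuring and reporting truthfully, she can change it to $Q$ at an extra cost of at most $c$. With $\beta=\varepsilon^2/(25b^2)$, we obtain
$$\mathbb E\,[Q-P_t,\ P_{t+1}-P_t]_t\le\frac{8tc}{B_t}=\frac{\beta}{t^4}. \tag{3}$$

Let $e_t=\mathbb E\|Q-P_t\|_t^2$ and $d_t=\mathbb E\|P_{t+1}-P_t\|_t^2$, and put $e_{L+1}=0$. We use the identity
$$2[Q-P_t,\ P_{t+1}-P_t]_t=\|Q-P_t\|_t^2+\|P_{t+1}-P_t\|_t^2-\|Q-P_{t+1}\|_t^2.$$
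Together with (3) and the monotonicity of the seminorms, it gives
$$e_t+d_t\le e_{t+1}+2\beta/t^4. \tag{4}$$
Summing from $t$ to $L$ shows that $d_t\le2\beta\sum_{s\ge t}s^{-4}\le3\beta/t^3$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E|F(P_1)-F(Q)|\le b\sum_{t\le L}\sqrt{d_t}\le b\sqrt{3\beta}\sum_{t\ge1}t^{-3/2}\le5b\sqrt\beta=\varepsilon .$$

Now let $L=\infty$. Choose an equilibrium for each finite depth, and pass to a subsequence that converges at every view. For all depths greater than $t$, including $\infty$, the payoffs in round $t$ are the same polynomials in the lotteries of rounds $1,\dots,t+1$. The limit is therefore an equilibrium. The left side of (1) is a continuous function of the first-round lottery, so (1) holds in the limit. QED.

Audits can be replaced by truthful agents whom the center does not know in advance. Suppose that each recruited agent, independently of everything else, is *truthful* with probability $h\in[0,1)$. A truthful agent measures and reports her observation regardless of payments. The other agents know $h$ and play an equilibrium.

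**Proposition 2.** *There is a minimal variant of the mechanism that never audits, does not depend on $h$, recruits at most $2M+2$ agents in expectation and has size $O(Mb^2/\varepsilon^2)$. In every environment it has an equilibrium satisfying (1). If $h>0$, every equilibrium satisfies (1).*

**Proof:** see Appendix.

The mechanism of Definition 10 can also be used repeatedly.

**Proposition 3.** *Suppose that the center runs at most $J$ stages of Definition 10 with the same $a,b,\varepsilon,M,L$. In each stage it chooses $\varphi$ from the history and fresh coins, and announces it. The size is $O(JMb^2/\varepsilon^2)$ and the audit probability is at most $J2^{-L}$. In every environment, some equilibrium satisfies (1) in all stages, conditionally on each history and statistic that can occur. For finite $L$, every equilibrium does.*

**Proof:** An agent's payment and cost do not depend on later stages. So a strategy is an equilibrium exactly when, after each history and statistic of positive probability, it is an equilibrium of the single stage with the prior replaced by the posterior. That posterior depends only on earlier play. We can therefore choose equilibria, and apply Proposition 1, stage by stage. Sizes add by Minkowski's inequality. QED.

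## 7 Feasibility results

We first characterize what arbitrary mechanisms can do. Neither direction depends on $N$ or on $|W|$.

**Theorem 1.**

*a) An $(n,\delta)$-checkable task is crowdsourceable with size $O(n^3/\delta^2)$, error $3\delta$ and $6n-1$ references, using at most $12n$ agents in expectation. It is also solved with error $3\delta$ by a minimal mechanism of size $O(n^3/\delta^2)$ that never audits, and that fully solves it whenever a positive share of the agents is truthful.*

*b) If any mechanism of size $S$ solves a task with error $\delta$, then the task is $(n,3\delta)$-checkable with $n=O(S^{10}/\delta^8)$.*

**Proof:** For a), take $a=n$, $b=2n$, $M=6n$ and $\varepsilon=\delta/2$. For $x,y,y'\in X^n$, let
$$\varphi(x;y,y')=\tfrac12\big(1+T(x,y)-T(y',y)\big).$$
The center applies $A$ to $n$ reports from round 1. Since $F(P_1)=1/2$, inequality (1) reads
$$\mathbb E\,|T(P_1^n,Q^n)-T(Q^n,Q^n)|\le\delta .$$
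By Definition 7, the error is
$$\mathbb E\operatorname{err}_A(P_1,Q)\le\delta+\mathbb E\,T(P_1^n,Q^n)\le3\delta.$$
Propositions 1 and 2 now give the claims. For b), see Appendix. QED.

Next we limit the number of references. If a measurement and an imitation look alike next to $k$ real observations, then almost nobody measures, however many stages are run.

**Proposition 4.** *Suppose that a peer consistency mechanism with $k$ references and size $S$ solves a task with error $\delta$. Let $R\in\Delta(X)$, and draw $Q$ from a finitely supported prior $\mu$ on $\mathcal Q$. Let $\eta$ be the total variation distance between the mixtures $\mathbb E_\mu[Q\times Q^k]$ and $\mathbb E_\mu[R\times Q^k]$. If $\eta\le\delta/(8S^2)$, then some fixed solution is wrong with $\mu$-probability at most $2\delta$.*

**Proof:** see Appendix.

Up to a constant factor in $k$ and polynomial factors in size, this is the only obstacle.

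**Theorem 2.**

*a) If a peer consistency mechanism with $k$ references and size $S$ solves a task with error $\delta$, then the task is $(k+1,\,16S^2/\delta,\,2\delta)$-refutable.*

*b) A $(k+1,\lambda,\delta)$-refutable task is crowdsourceable with $4k+1$ references, error $2\delta$ and size $O(k^7\lambda^4\delta^{-4}\log N)$.*

**Proof:** see Appendix.

The mechanism in b) maintains a public distribution $R$, as in [7]. In each stage it buys evidence against $R$ and uses it to update $R$.

## 8 Specific results for a single reference report

Call a task *$\gamma$-flat* if there is a distribution $\nu$ with $Q[x]\le\gamma\nu[x]$ for all $Q\in\mathcal Q$ and $x\in X$. For example, binary classification with a known distribution of features is 2-flat.

**Theorem 3.**

*a) If a task has a statistical query algorithm with $q$ queries, tolerance $\alpha$ and error $\delta$, then it is crowdsourceable with one reference, error $2\delta$ and size $O(q^5/(\alpha\delta)^4)$.*

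*b) Suppose that a peer consistency mechanism with $k$ references and size $S$ solves a $\gamma$-flat task with error $\delta$. Then the task has a statistical query algorithm with error $6\delta$, tolerance $\Omega(\delta^2/(kS^2))$ and $\gamma^k\operatorname{poly}(k,S,1/\delta,\log\gamma)$ queries.*

**Proof:** see Appendix.

For bounded $\gamma$, one reference and statistical queries are thus polynomially equivalent. Moreover, any constant number of references can then be replaced by one. Table 1 summarizes the results.

| Mechanisms | Tasks solvable with polynomial size | Restriction |
|---|---|---|
| arbitrary | checkable (Th. 1) | none |
| peer consistency, $O(k)$ references | refutable with $O(k)$ observations (Th. 2) | size may depend on $\log N$ |
| peer consistency, one reference | statistical queries (Th. 3) | necessity needs flatness |

*Table 1: Feasible tasks, up to constant factors in the error.*

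## 9 Application Examples

### 9.1 Estimation and testing

Suppose that an estimator with finitely many possible outputs recovers a parameter of $Q$ to within distance $\rho$, in any metric, from $n$ honest samples and with probability at least $1-\delta$. Then recovery to within $3\rho$ is $(n,2\delta)$-checkable.

The test runs the estimator on both of its inputs and rejects if the results are more than $2\rho$ apart. Both conditions of Definition 7 follow from the triangle inequality.

Theorem 1 therefore applies to density estimation and to functionals such as entropy. With $\rho=0$, it applies to hypothesis testing and exact identification.

### 9.2 Training predictors

Let the loss take values in $[0,1]$. Suppose that, with probability at least $1-\delta$, a learner given $n$ honest samples finds a predictor whose risk is within $\rho$ of the best in $W$.

The test trains one predictor on each input. It uses $O(\rho^{-2}\log(1/\delta))$ further samples of the second input to estimate the difference of their risks to within $\rho$, with probability at least $1-\delta$. It rejects if the first predictor appears worse by more than $2\rho$.

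Honest data are rejected with probability at most $2\delta$. A predictor with excess risk above $4\rho$ is accepted with probability at most $2\delta$. So attaining excess risk $4\rho$ is checkable, and hence crowdsourceable.

### 9.3 Lines, polynomials and parities

Let $X=\mathbb F_p^2$, with $p\ge16(k+1)^2$ prime. Let $Q$ be uniform on the graph of an unknown polynomial of degree at most $k$, which the center must identify with error $1/5$.

With probability at least $31/32$, a sample of $k+1$ points has distinct first coordinates and determines the polynomial. By Section 9.1 and Theorem 1, $6k+5$ references and size $O(k^3)$ suffice.

Now take the uniform prior and let $R$ be uniform. The value at a new coordinate is uniform given $k$ other points, so $\eta\le k/p$. Every fixed solution is wrong with probability at least $1/2$. By Proposition 4, $k$ references require
$$S>\sqrt{p/(40k)}.$$
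So no fixed number of references suffices for all checkable tasks. The case $k=1$ is the line of the introduction.

Similarly, let an observation be a uniform $x\in\mathbb F_2^d$ together with the value at $x$ of an unknown parity function. With probability at least $31/32$, $d+5$ observations identify the function. So $O(d)$ references and size $O(d^3)$ suffice for error $1/5$. Under the uniform prior, a label is uniform unless its $x$ lies in the span of the $k$ other points. Hence $\eta\le2^{k-d}$, and $k$ references require $S>2^{(d-k)/2}/7$.

### 9.4 Producing examples

Let $N$ be even, and let $Q$ be uniform on an unknown half of $X$. The task is to output an element of that half. One honest observation solves it.

Choose the half uniformly at random, and let $P$ be uniform on $X$. Every solver has average error $1/2$ on samples from $P$.

On the other hand, $m$ samples from the random $Q$ are within total variation distance $m^2/N$ of $m$ uniform samples. Indeed, the two laws agree conditionally on there being no repetition, and each has a repetition with probability at most $m^2/N$. So the average of $T(P^n,Q^n)$ is at most $\delta+5n^2/N$, and $(n,\delta)$-checkability forces
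$$1/2\le2\delta+5n^2/N.$$
By Theorem 1 b), every mechanism with error $1/20$ has size $\Omega(N^{1/20})$. This is exponential in the length of one observation, and it holds even with audits.

## 10 Conclusions

In the common-prior setting, the tasks that can be crowdsourced efficiently without ground truth are those that could be checked efficiently with it. The number of peers in a payment is a separate resource. On flat tasks a single peer has the power of statistical queries, and some tasks that are easy with honest data need more peers.

We have not optimized the exponents or the factor between $k$ and $4k+1$. The mechanism of Theorem 1 only evaluates the given solver and test, but the converses make no claim about running time. The stakes of our mechanisms grow with the number of appeals and are bounded only in the sense of Definition 2. Extending the results to the subjective belief updates of [7] remains open.

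## 11 Appendix: Proofs

We use the minimax theorem in the following form.

**Lemma 1.** *Let $u$ be a real function on $I\times\mathcal J$, with $I$ finite. Suppose that for every finitely supported $\mu$ on $\mathcal J$, some $i$ has $\mathbb E_{j\sim\mu}u(i,j)\le v$. Then some lottery over $I$ has $\mathbb E_i\,u(i,j)\le v$ for all $j\in\mathcal J$.*

**Proof:** For each $j$, the lotteries that satisfy the inequality form a closed subset of a simplex. By von Neumann's theorem, any finitely many of these sets intersect. By compactness, they all do. QED.

### 11.1 Proof of Proposition 2

Fix two values $x_1\ne x_2$. To each round of the mechanism of infinite depth, add one agent, the *probe*. She is shown a uniform $z\in\{x_1,x_2\}$, and is paid $2c$ if she reports $z$ and nothing otherwise.

The center *keeps* her report if it is the other of the two values. If it is neither value, the center keeps it with probability $1/2$. Let $L$ now be the round in which the $M$-th report is kept. If round $L+1$ is held, it consists of the kept reports and is the last round. The other agents are still told only their round number. The bounds on agents and size follow as before.

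A strategic probe always reports $z$, because $2c$ exceeds any difference in costs. A truthful probe's observation is kept with probability $1/2$, whatever its value. If $h=0$, nothing is kept, and Proposition 1 with infinite depth applies.

Let $h>0$, and draw the probes of all rounds in advance. Then $L$ is independent of the state and of the appeal coins, and $\mathbb EL=2M/h$. Given the state and $L$, the kept reports are independent samples from $Q$.

Define $P_t$, $g_t$ and the seminorms conditionally on the state and $L$, with $P_{L+1}=Q$. For $t\le L$ we have $P_t=hQ+(1-h)P'_t$, where $P'_t$ is the distribution of a strategic report. Hence $Q-P_t=(1-h)(Q-P'_t)$.

An agent in round $t$ conditions on $t\le L$. Her truthful deviation gives
$$\mathbb E\big(\mathbf 1\{t\le L\}\,[Q-P_t,\ P_{t+1}-P_t]_t\big)\le(1-h)\Pr[L\ge t]\,\beta/t^4\le\beta/t^4 .$$
Insert the indicator $\mathbf 1\{t\le L\}$ in the definitions of $e_t$ and $d_t$. Then (4) still holds, since $Q-P_{t+1}=0$ when $L=t$. Moreover, $e_t\le t\Pr[L\ge t]\to0$. Summing (4) again gives $d_t\le3\beta/t^3$. As $L$ is finite almost surely, (2) telescopes and yields (1).

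It remains to show that an equilibrium exists. Let each strategic probe use a cheapest plan that reports $z$. The payoffs in round $t$ are then polynomials in the lotteries of rounds $1,\dots,t+1$. Fix the lotteries beyond round $m$ arbitrarily, and choose mutual best responses for the first $m$ rounds by Kakutani's theorem. A limit along a subsequence as $m\to\infty$ is an equilibrium. QED.

### 11.2 Proof of Theorem 1 b)

Let $K=\lceil2S^2/\delta\rceil$. Take any finitely supported prior $\mu$ on pairs $(Q,P)\in\mathcal Q\times\Delta(X)$. Consider the environment with these pairs as states and with two sources. Measuring costs $c$. *Imitating* is free and gives a sample from $P$. Fix an equilibrium with error at most $\delta$.

Let $\eta$ be the total variation distance between $\mathbb E_\mu[P^K\times Q^{2K}]$ and $\mathbb E_\mu[Q^{3K}]$.

*Few agents measure.* Draw in advance an imitation and a measurement for each of the first $K$ agents, and $K$ audit observations. These $3K$ values have the first of the two laws. Together with independent coins, they determine whether $D\le K$ and, if so, all payments.

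Let $Y_i$ be agent $i$'s payment times $\mathbf 1\{D\le K\}$, taken to be zero if she is not recruited. Let $Y'_i$ be the same quantity in the run where she imitates whenever her plan says to measure, keeping her map from signals to reports. Both lie in $[0,cK]$, and $Y_i=0$ for $i>K$.

If the $3K$ values had the second law, $Y_i$ and $Y'_i$ would have equal means. In both runs she would use one fresh sample from $Q$, and her other sample would never be seen. Under the actual law, therefore,
$$\mathbb E[Y_i-Y'_i]\le2cK\eta .$$

The deviation saves her $c$ whenever she would have measured. Sum the equilibrium conditions over all views and plans, weighting each plan by its probability. Since payments are nonnegative and total at most $cD$,
$$c\,\mathbb E[\text{number who measure}]\le c\,\mathbb E[D\,\mathbf 1\{D>K\}]+\sum_{i\le K}\mathbb E[Y_i-Y'_i]\le c\Big(\frac{S^2}{K}+2K^2\eta\Big).$$

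*A solver for $\mu$.* Given $K$ samples from $P$, simulate the equilibrium with these samples as imitations. Output an arbitrary solution if someone chooses to measure or more than $K$ agents are recruited. The average error is at most
$$\delta+\frac{S^2}{K}+2K^2\eta+\frac{S^2}{K^2}\le2\delta+2K^2\eta .$$
Some deterministic solver does at least as well.

*One solver for all priors.* For a function $T_0:X^{3K}\to[0,1]$, let
$$G(P,Q)=T_0(P^K,Q^{2K})-T_0(Q^{3K}).$$
Some $\{0,1\}$-valued $T_0$ has $\mathbb E_\mu G=\eta$. Apply Lemma 1 to the finite set of deterministic pairs $(A,T_0)$, with $u=\operatorname{err}_A-2K^2G$. We obtain a randomized $A$ and a $[0,1]$-valued $T_0$ such that
$$\operatorname{err}_A(P,Q)\le2\delta+2K^2G(P,Q)\quad\text{for all }Q\in\mathcal Q,\ P\in\Delta(X). \tag{5}$$

*The test.* Let $\theta=\delta/(4K^2)$. The test averages $J=\lceil1/(\delta\theta^2)\rceil$ independent unbiased estimates of $G(P,Q)$. Each lies in $[-1,1]$ and uses $K$ samples of the first input and $5K$ of the second. The test rejects if the average is at least $\theta$.

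By Chebyshev's inequality, the average deviates from $G$ by $\theta$ or more with probability at most $\delta$. If $P=Q$, then $G=0$, so the test rejects with probability at most $\delta$. For the second condition of Definition 7 there are two cases:

- If $G>2\theta$, the test rejects with probability at least $1-\delta$, so the condition holds.
- If $G\le2\theta$, then $\operatorname{err}_A\le3\delta$ by (5).

So the task is $(n,3\delta)$-checkable with $n=5KJ=O(S^{10}/\delta^8)$. QED.

### 11.3 Proof of Proposition 4

Consider the environment with prior $\mu$ in which measuring costs $c$ and the only other source gives a free sample from $R$. Fix an equilibrium with error at most $\delta$, and put $\theta=\delta/(8S^2)$.

Let $q_j$ be the probability, given the history at the start of stage $j$, that someone has already measured. The probability that a given history arises with nobody measuring does not depend on $Q$. The posterior therefore has the form $(1-q_j)\mu+q_j\mu'$ for some $\mu'$. If $q_j\le\theta$, the two mixtures of the proposition, taken under this posterior, are within distance $\eta+\theta\le2\theta$.

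Consider an agent with view $v$ in such a stage. Given the history, the views, payment functions, positions of references and plans in the stage are independent of $Q$. Her references can thus be generated from $k$ samples of $Q$ and independent randomness. Replacing her measurement by a sample from $R$ changes her expected payment by at most $2\theta B(v)$. So she measures only if $B(v)\ge c/(2\theta)$, which implies $D\ge1/(2\theta)$.

Let $\tau$ be the first stage with $q_\tau>\theta$, or $\infty$ if there is none. Let $E$ be the event that someone measures before stage $\tau$. By Markov's inequality for $D^2$, we have $\Pr[E]\le4\theta^2S^2$. The event $\{\tau=j\}$ is determined by the history at stage $j$, so
$$\theta\Pr[\tau<\infty]\le\sum_j\mathbb E[q_j\mathbf 1\{\tau=j\}]=\Pr[E,\ \tau<\infty]\le4\theta^2S^2 .$$
The probability that anyone ever measures is therefore at most
$$\Pr[E]+\Pr[\tau<\infty]\le8\theta S^2=\delta.$$

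Conditionally on nobody measuring, $Q$ has law $\mu$ and is independent of the center's solution. Hence
$$(1-\delta)\min_w\mu(w\text{ is wrong})\le\delta,$$
and the claim follows from $\delta\le1/2$. QED.

### 11.4 Proof of Theorem 2

**a)** Fix $R$ and let $\theta=\delta/(8S^2)$. Every finitely supported $\mu$ satisfies
$$\min_w\mu(w\text{ is wrong})\le2\delta+\eta/\theta .$$
This follows from Proposition 4 if $\eta\le\theta$, and is trivial otherwise.

The distance $\eta$ is attained by a $\{0,1\}$-valued function on $X^{k+1}$. Lemma 1, applied to pairs consisting of a solution and such a function, gives a random $w_R$ and a function $f:X\times X^k\to[0,1]$ with
$$\Pr[w_R\text{ is wrong for }Q]\le2\delta+\theta^{-1}\big(f(Q,Q^k)-f(R,Q^k)\big)$$
for all $Q\in\mathcal Q$. Set $T_R(x,y)=\frac12\big(1+f(x,y)-f(R,y)\big)$. Then $T_R(R^{k+1})=1/2$, and Definition 8 holds with $\lambda=2/\theta$ and error $2\delta$.

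**b)** For $y\in X^k$, define
$$f_{R,y}(x)=\frac1{k+1}\sum_{j=0}^kT_R(y_1,\dots,y_j,\,x,\,R^{k-j}),\qquad \Gamma_R(Y,Z)=\mathbb E_{y\sim Y^k}\langle f_{R,y},Z-R\rangle .$$
The sum defining $(k+1)\Gamma_R(Q,Q)$ telescopes to $T_R(Q^{k+1})-T_R(R^{k+1})$. With $\Lambda=(k+1)\lambda$, refutability becomes
$$\Pr[w_R\text{ is wrong for }Q]\le\delta+\Lambda\,\Gamma_R(Q,Q). \tag{6}$$

We use the multiplicative update $R'[x]\propto R[x]e^{\alpha f(x)}$ for $f:X\to[0,1]$. Hoeffding's lemma gives $\ln\langle e^{\alpha f},R\rangle\le\alpha\langle f,R\rangle+\alpha^2/8$. Therefore
$$\mathrm{KL}(Q\|R)-\mathrm{KL}(Q\|R')\ge\alpha\langle f,Q-R\rangle-\alpha^2/8. \tag{7}$$

Let $\alpha=\delta/\Lambda$, $J=\lceil2\alpha^{-2}\ln N\rceil$ and $\varepsilon=\alpha/16$. The center starts from the uniform distribution $R_1$. In stage $j\le J$, with $R=R_j$, it runs Definition 10 with $a=k$, $b=k+1$, $M=4k+2$ and
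$$\varphi(y;x,y')=\tfrac14\Big(2+f_{R,y}(x)-\langle f_{R,y},R\rangle-f_{R,y'}(x)+\langle f_{R,y'},R\rangle\Big).$$
It then takes $k$ first-round reports as $y$, and obtains $R_{j+1}$ by updating with $f_{R,y}$. At the end it outputs $w_{R_j}$ for a uniformly random $j\le J$.

In stage $j$, let $P^{(j)}$ be the distribution of first-round reports, given the state and the history. Then
$$F(Z)=\tfrac14\big(2+\Gamma_{R_j}(P^{(j)},Z)-\Gamma_{R_j}(Z,Z)\big),\qquad F(P^{(j)})=\tfrac12 .$$
In the equilibria of Proposition 3, inequality (1) gives
$$\mathbb E\,\Gamma_{R_j}(Q,Q)\le\mathbb E\,\Gamma_{R_j}(P^{(j)},Q)+4\varepsilon .$$
Sum (7) over the stages and take expectations. Since $\mathrm{KL}(Q\|R_1)\le\ln N$,
$$\frac1J\sum_j\mathbb E\,\Gamma_{R_j}(P^{(j)},Q)\le\frac{\ln N}{\alpha J}+\frac\alpha8\le\frac{5\alpha}8 .$$
By (6), the error is at most $\delta+\Lambda(5\alpha/8+\alpha/4)\le2\delta$.

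The number of references is $2(a+b)-1=4k+1$. The size is $O(Jk^3/\varepsilon^2)=O(k^7\lambda^4\delta^{-4}\log N)$. Infinite depth and large finite depth give the two parts of Definition 6. QED.

### 11.5 Proof of Theorem 3

**a)** The center simulates the algorithm, with one stage for each query $\varphi$. It takes $a=0$, $b=1$, $\varepsilon=\alpha\delta/(2q)$ and $M=\lceil\varepsilon^{-2}\rceil$, so each payment has one reference. The reply is the average of $\varphi$ over round 1.

By (1), the expected distance of the reply from $\langle\varphi,Q\rangle$ is at most $\varepsilon+1/(2\sqrt M)\le2\varepsilon$. By Markov's inequality and a union bound, some reply violates the tolerance with probability at most $\delta$.

Replacing the first such reply, and all later ones, by exact values defines a valid randomized reply rule in each state. The error is therefore at most $2\delta$. By Proposition 3, the size is $O(q/\varepsilon^4)$ and both parts of Definition 6 hold.

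**b)** By Theorem 2 a), inequality (6) holds with $2\delta$ in place of $\delta$ and with $\Lambda=16(k+1)S^2/\delta$. Let $\alpha=\delta/(3\Lambda)$ and $U=1+\lfloor2\alpha^{-2}\ln\gamma\rfloor$.

The algorithm starts from $R=\nu$ and repeats the following steps.

1. Draw $\lceil\gamma^k\ln(U/\delta)/(3\alpha)\rceil$ tuples $y$ from $\nu^k$, and query each $f_{R,y}$ with tolerance $\alpha$.
2. If some reply is at least $\langle f_{R,y},R\rangle+2\alpha$, update $R$ with that function and step $\alpha$.
3. Otherwise output $w_R$ and stop.

At each update we have $\langle f_{R,y},Q-R\rangle\ge\alpha$. By (7), the divergence $\mathrm{KL}(Q\|R)$ falls by at least $\alpha^2/2$. It is initially at most $\ln\gamma$, so there are at most $U$ iterations.

Suppose that the current $w_R$ is wrong with probability above $4\delta$. Then $\Gamma_R(Q,Q)>2\delta/\Lambda=6\alpha$. Since $\langle f_{R,y},Q-R\rangle\le1$, the tuples with $\langle f_{R,y},Q-R\rangle\ge3\alpha$ have probability at least $3\alpha$ under $Q^k$. By flatness, they have probability at least $3\alpha\gamma^{-k}$ under $\nu^k$.

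Any such tuple forces an update, so the algorithm stops at this $R$ with probability at most $\delta/U$. Summing over the iterations, the total error is at most $4\delta+\delta\le6\delta$. The tolerance and the number of queries are as stated. QED.
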